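\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Hausdorff dimension of solution sets of relaxed one-sided Lipschitz inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be an upper hemicontinuous multivalued mapping on a separable Hilbert space of dimension $d\le\infty$ that is bounded on bounded sets and relaxed one-sided Lipschitz with a negative constant. Suppose that its images are compact, convex and parallel to a fixed subspace of finite dimension $k\ge1$. We prove that the largest possible Hausdorff dimension of the solution set of $y\in F(x)$ is
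\[\max\bigl\{k,\ \min\{2k-2,\ \tfrac{d+k}{2}-1\}\bigr\}.\]
This value is attained by a continuous mapping for all $y$ at once. It exceeds $k$ exactly when $k\ge3$ and $d-k\ge3$. In that range, Lipschitz continuity forces the dimension to be at most $k$, but H\"older continuity with any smaller exponent does not.
\end{abstract}

{\bf Key words:} relaxed one-sided Lipschitz property, algebraic inclusion, Hausdorff dimension, covering number, Sobolev mapping.

{\bf AMS(MOS) subject classifications:} 47H04, 49J53, 28A78, 46E35.

\section{Introduction}

Donchev introduced the relaxed one-sided Lipschitz (ROSL) condition in \cite{Donchev:96} for the study of differential inclusions, and he proved surjectivity theorems for mappings $F$ with a negative constant $l$ in \cite{Donchev:02,Donchev:04}. Balls containing a solution of $y\in F(x)$ were found by Beyn and Rieger \cite{BR:10,BR:15} in Euclidean spaces and by Rieger and Weth \cite{RW} in Hilbert spaces.

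Less is known about the solution set $F^{-1}(y)$ as a whole. Rieger and Weth proved in \cite[Theorem 14]{RW} that
\begin{equation}\label{diameter}
\diam F^{-1}(y)\le\frac1{|l|}\sup_{x\in F^{-1}(y)}\diam F(x).
\end{equation}
They obtained a finer description of the inverse when $F$ is parameterized by one-sided Lipschitz functions \cite[Proposition 15]{RW}, and they noted the difficulty of going further without such a structure. Eberhard, Mordukhovich and Rieger \cite{EMR} later represented $F^{-1}(y)$ in finite dimensions as an intersection of unions of balls, and they named the regularity of this set as a largely open subject.

Estimate \eqref{diameter} bounds the diameter of the solution set by that of the images, and one may ask whether the same can be done for the dimension. The basic case is that of a system in which only $k$ of the equations are uncertain or controlled, so that every image $F(x)$ is parallel to a fixed $k$-dimensional subspace. One then expects at most a $k$-dimensional set of solutions. This is correct if $F$ is Lipschitz, and also if $F$ has just one selection with a negative one-sided Lipschitz constant.

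We show that it is false in general, and we determine by how much. Among upper hemicontinuous ROSL mappings with $l<0$ that are bounded on bounded sets and have compact convex images parallel to a fixed $k$-dimensional subspace, the maximal Hausdorff dimension of a solution set in a space of dimension $d\le\infty$ is
\begin{equation}\label{Delta}
\Delta(k,d):=\max\bigl\{k,\ \min\{2k-2,\ \tfrac{d+k}{2}-1\}\bigr\}.
\end{equation}
For instance, there is a continuous $(-1)$-ROSL mapping on $\R^7$ whose images are parallel three-dimensional convex bodies and whose preimages all have dimension four. For $k\ge3$, we also complement \eqref{diameter} by a bound of order $\eps^{-(2k-2)}$ for the covering numbers, with a constant independent of $d$. This exponent is optimal for $d\ge3k-2$. Our examples satisfy all hypotheses of \cite[Theorem 14]{RW}. We are not aware of earlier results on the Hausdorff dimension of these solution sets.

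The proofs rest on the observation that the solution set lies on the graph of a mapping whose Dirichlet energy along lines is locally uniformly bounded. This gives access to methods from the theory of Sobolev mappings. Our capacity argument follows an idea used by Mal\'y, Swanson and Ziemer \cite[Section 6]{MSZ}. The use of random series to raise the dimension of a set is due to Kaufman \cite{Kaufman}, see also \cite{BMT}. The number $2k-2$ is the value of his exponent $p\beta/(p-k+\beta)$ for $p=2$ and a set of dimension $\beta=k-1$, and the range $p\le k$ was studied by Hencl and Honz\'ik \cite{HH}. The main additional task is to realize a graph of this kind as the solution set of an ROSL inclusion. We do this by adding integrals along half-lines to the support function of a ball. These corrections are similar in spirit to the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}.

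\medskip

Section \ref{section:preliminaries} fixes the notation. In Section \ref{section:main}, we state the main result and reduce the inclusion to an inequality on $\R^k$. The upper bounds are derived from this inequality in Section \ref{section:upper}. Section \ref{section:example} contains the example that attains them, together with its H\"older continuous variants.

\section{Preliminaries}\label{section:preliminaries}

Let $V$ be a real separable Hilbert space of dimension $d\le\infty$ with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. We fix a subspace $E$ of finite dimension $k\ge1$, which we identify with $\R^k$, and we set $Z:=E^\perp$. Points of $V$ are written as $x=[s,z]$ with $s\in E$ and $z\in Z$. Closed balls in any of these spaces are denoted $B(x,r)$.

The family of nonempty convex and compact subsets of $V$ is denoted $\mc{CC}(V)$. For $A\in\mc{CC}(V)$, we put
\[\sigma(v,A):=\max_{y\in A}(v,y),\qquad \|A\|:=\max_{y\in A}|y|.\]
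Continuity of multivalued mappings refers to the Hausdorff distance
\[d_H(A,A')=\sup_{|v|=1}|\sigma(v,A)-\sigma(v,A')|.\]
We write $\dimH S$ for the Hausdorff dimension of a set $S$ and $N(S,\eps)$ for the least number of balls of radius $\eps$ that cover it. A bound $N(S,\eps)=O(\eps^{-t})$ as $\eps\to0$ implies $\dimH S\le t$. The letter $C$ stands for constants that may change from line to line.

\begin{definition}
Let $F:V\to\mc{CC}(V)$.
\begin{itemize}
\item[a)] $F$ is upper hemicontinuous (uhc) if $x\mapsto\sigma(v,F(x))$ is upper semicontinuous for each $v\in V$. As in \cite{RW}, it is called c-uhc if these functions are weakly sequentially upper semicontinuous.
\item[b)] $F$ is $l$-ROSL if, whenever $x,x'\in V$ and $y\in F(x)$, some $y'\in F(x')$ satisfies $(y'-y,x'-x)\le l|x'-x|^2$.
\item[c)] Given $\alpha\in[0,1]$, $F$ is $\alpha$-H\"older on bounded sets if on every bounded set we have $d_H(F(x),F(x'))\le C|x-x'|^\alpha$ for $x\ne x'$, with $C$ depending on the set.
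\end{itemize}
\end{definition}

Optimizing over $y$ and $y'$ shows that $F$ is $l$-ROSL if and only if
\begin{equation}\label{rosl}
\sigma(x'-x,-F(x'))-\sigma(x'-x,-F(x))\ge-l|x'-x|^2\quad\forall x,x'\in V.
\end{equation}

\begin{definition}
For $l<0$, the class $\mc F_l(V,E)$ consists of all $F:V\to\mc{CC}(V)$ that are uhc, bounded on bounded sets and $l$-ROSL, and for which every image $F(x)$ is contained in a translate of $E$.
\end{definition}

Every member of this class is $0$-H\"older on bounded sets. We will use the Browder--Minty theorem in the following form (see \cite[Theorem 26.A]{Zeidler}).

\begin{lemma}\label{browder}
Let $g:Z\to Z$ be continuous from the norm topology to the weak topology, and let $(g(z)-g(z'),z-z')\ge|z-z'|^2$ for all $z,z'\in Z$. Then $g$ has exactly one zero.
\end{lemma}

\section{A dimension theorem for preimages}\label{section:main}

Our main result is the following theorem, in which $\Delta(k,d)$ is given by \eqref{Delta}.

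\begin{theorem}\label{main}
Let $l<0$.
\begin{itemize}
\item[a)] Every $F\in\mc F_l(V,E)$ satisfies $\dimH F^{-1}(y)\le\Delta(k,d)$ for all $y\in V$.
\item[b)] There exists a continuous and c-uhc mapping $F\in\mc F_l(V,E)$ such that $\dimH F^{-1}(y)=\Delta(k,d)$ for all $y\in V$.
\end{itemize}
\end{theorem}

Part a) is the case $\alpha=0$ of Theorem \ref{upper} below. If $k\le2$ or $d-k\le2$, then $\Delta(k,d)=k$, and $F(x)=lx+(B(0,1)\cap E)$ proves part b). In the remaining cases, part b) follows from part a) and Theorem \ref{lower} with $\alpha=0$, after multiplication of the mapping by $|l|$.

\begin{remark}\label{selection}
Suppose that $F\in\mc F_l(V,E)$ has a selection $f$ with
\[(f(x)-f(x'),x-x')\le l'|x-x'|^2\quad\forall x,x'\in V\]
for some $l'<0$. Then $|f(x)-f(x')|\ge|l'|\,|x-x'|$, and $f$ maps $F^{-1}(y)$ into $y+E$. Hence $F^{-1}(y)$ is a Lipschitz image of a subset of $\R^k$, and its dimension is at most $k$. Dimensions above $k$ therefore cannot occur in the parameterized setting of \cite[Proposition 15]{RW}.
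\end{remark}

Replacing $F$ by $(F-y)/|l|$, we can always arrange that $y=0$ and $l=-1$. The next lemma eliminates the single-valued part of the inclusion.

\begin{lemma}\label{reduction}
Let $F\in\mc F_{-1}(V,E)$. There exist mappings $\gamma:E\to Z$ and $K:E\to\mc{CC}(E)$, bounded on bounded sets, such that $\Gamma(s):=[s,\gamma(s)]$ has the following properties.
\begin{itemize}
\item[a)] We have $-F(\Gamma(s))=K(s)\times\{0\}$ for all $s\in E$, and $F^{-1}(0)=\Gamma(S_0)$ with $S_0:=\{s\in E:0\in K(s)\}$.
\item[b)] The mapping $\Gamma$ is continuous, and
\begin{equation}\label{key}
|\Gamma(s')-\Gamma(s)|^2\le\sigma(s'-s,K(s'))-\sigma(s'-s,K(s))\quad\forall s,s'\in E.
\end{equation}
\item[c)] The mapping $\Gamma$ is absolutely continuous on every segment. For $s,p\in E$ with $|p|=1$ and $T>0$, we have
\begin{equation}\label{line}
\int_0^T|\partial_p\Gamma(s+tp)|^2dt\le\sigma(p,K(s+Tp))-\sigma(p,K(s)).
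\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Since the images are parallel to $E$, we can write
\[-F([s,z])=K_0(s,z)\times\{g(s,z)\}\]
with $K_0(s,z)\in\mc{CC}(E)$ and $g(s,z)\in Z$. For $v\in Z$, the function
\[(v,g(s,z))=\sigma(-v,F([s,z]))=-\sigma(v,F([s,z]))\]
is both upper and lower semicontinuous. By \eqref{rosl}, the mapping $g(s,\cdot)$ satisfies the inequality in Lemma \ref{browder}. Let $\gamma(s)$ be its zero, and set $K(s):=K_0(s,\gamma(s))$. Then a) holds. Strong monotonicity gives $|\gamma(s)|\le|g(s,0)|$, so $\gamma$ and $K$ are bounded on bounded sets. Inequality \eqref{key} is \eqref{rosl} for $x=\Gamma(s)$ and $x'=\Gamma(s')$, and it implies that $\Gamma$ is continuous.

Put $H(t):=\sigma(p,K(s+tp))$. For $t<t'$, inequality \eqref{key} reads
\[|\Gamma(s+t'p)-\Gamma(s+tp)|^2\le(t'-t)(H(t')-H(t)).\]
Thus $H$ is nondecreasing, and the Cauchy--Schwarz inequality shows that $t\mapsto\Gamma(s+tp)$ is absolutely continuous on $[0,T]$. As it takes values in a Hilbert space, it is differentiable almost everywhere. We obtain $|\partial_p\Gamma(s+tp)|^2\le H'(t)$ for almost every $t$, and \eqref{line} follows by integration.
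\end{proof}

We write $|D\Gamma|^2:=\sum_{i=1}^k|\partial_i\Gamma|^2$. By \eqref{line} and Fubini's theorem, this function is defined almost everywhere and locally integrable on $\R^k$.

\section{Upper bounds}\label{section:upper}

In this section, we prove part a) of Theorem \ref{main} in a more precise form.

\begin{theorem}\label{upper}
Let $F\in\mc F_l(V,E)$, $y\in V$ and $S:=F^{-1}(y)\neq\emptyset$.
\begin{itemize}
\item[a)] If $F$ is $\alpha$-H\"older on bounded sets for some $\alpha\in[0,1]$, then
\[\dimH S\le k+(1-\alpha)\max\Bigl\{0,\ \min\Bigl\{k-2,\ \frac{d-k-2}{2-\alpha}\Bigr\}\Bigr\}.\]
\item[b)] The numbers
\[D:=\sup_{x\in S}\diam F(x),\qquad M:=\sup\{\|F(x)-y\|:\dist(x,S)\le D/|l|\}\]
are finite. If $k\ge3$, then with a constant $C_k$ depending only on $k$,
\begin{equation}\label{covering}
N(S,2\eps)\le C_k\Bigl(\frac{DM}{l^2\eps^2}\Bigr)^{k-1}\quad\text{for}\quad0<\eps\le D/|l|.
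\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We assume $y=0$ and $l=-1$, and we use the notation of Lemma \ref{reduction}. For $x\in S$ and $x'\in V$, inequality \eqref{rosl} gives $|x'-x|\le\|F(x')\|$. Hence $S$ is bounded, $D$ and $M$ are finite, and $\diam S\le D$ as in \eqref{diameter}. We may therefore assume $D>0$. Note that $M\ge D/2$.

\medskip

\emph{A packing estimate.}
The set $\Omega:=\{s\in E:\dist(\Gamma(s),S)\le D\}$ is compact with diameter at most $3D$, and $\|K(s)\|\le M$ for $s\in\Omega$. On every line that is parallel to a coordinate axis and meets $\Omega$, we apply \eqref{line} between the first and the last point of $\Omega$. This yields
\begin{equation}\label{total}
\int_\Omega|D\Gamma|^2\le2kM(3D)^{k-1}.
\end{equation}
Now suppose that $0<r<\eps\le D$ satisfy
\begin{equation}\label{inclusion}
\Gamma(B(s_0,r))\subset B(\Gamma(s_0),\eps/2)\quad\forall s_0\in S_0.
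\end{equation}
Fix $s_0\in S_0$, put $x_0:=\Gamma(s_0)$, and consider
\[u(s):=\max\{0,\ \eps-|\Gamma(s)-x_0|\}.\]
This function is continuous and absolutely continuous on every segment. It vanishes outside the closed set $\Gamma^{-1}(B(x_0,\eps))\subset\Omega$, and $|\nabla u|\le|D\Gamma|$ almost everywhere. In particular, $u\in W^{1,2}(\R^k)$. Moreover, $u(s)\ge\eps/2$ for $|s-s_0|\le r$ and $u(s)=0$ for $|s-s_0|\ge\eps$. For almost every unit vector $p$, we thus have
\[\frac{\eps^2}4\le\int_r^\eps|\nabla u(s_0+tp)|^2t^{k-1}dt\cdot\int_r^\eps t^{1-k}dt.\]
Integration over $p$ gives
\[\eps^2\le C_k\int_{\Gamma^{-1}(B(x_0,\eps))}|D\Gamma|^2\cdot\int_r^\eps t^{1-k}dt.\]
Points of $S$ with mutual distances greater than $2\eps$ give rise to disjoint subsets $\Gamma^{-1}(B(x_0,\eps))$ of $\Omega$, so \eqref{total} bounds their number. Taking a maximal family of such points, we conclude that \eqref{inclusion} implies
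\begin{equation}\label{packing}
N(S,2\eps)\le C_k\frac{MD^{k-1}}{\eps^2}\int_r^\eps t^{1-k}dt.
\end{equation}

\emph{Statement b).}
Take $r:=\eps^2/(4M)\le\eps/2$ and $s_0\in S_0$. If $s\in B(s_0,r)$ and $|\Gamma(s)-\Gamma(s_0)|\le\eps$, then $s\in\Omega$, and \eqref{key} together with $0\in K(s_0)$ gives
\[|\Gamma(s)-\Gamma(s_0)|^2\le Mr=\eps^2/4.\]
On the connected set $B(s_0,r)$, the continuous function $|\Gamma(\cdot)-\Gamma(s_0)|$ therefore omits the interval $(\eps/2,\eps]$, and it vanishes at $s_0$. This proves \eqref{inclusion}. For $k\ge3$, the integral in \eqref{packing} is at most $r^{2-k}$, and \eqref{covering} follows.

\medskip

\emph{Statement a), the bound that does not involve $d$.}
For $s\neq s'$ in a bounded set, we have $d_H(K(s),K(s'))\le C|\Gamma(s)-\Gamma(s')|^\alpha$. Inserting this into \eqref{key} and setting $b_0:=1/(2-\alpha)$, we find
\begin{equation}\label{hoelder}
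|\Gamma(s)-\Gamma(s')|\le C|s-s'|^{b_0},\qquad d_H(K(s),K(s'))\le C|s-s'|^{2b_0-1}.
\end{equation}
Hence \eqref{inclusion} holds for small $\eps$ with $r=\eps^{2-\alpha}/C$ and a sufficiently large $C>1$. By \eqref{packing}, the number $N(S,2\eps)$ is $O(\eps^{-1})$ for $k=1$, it is $O(\eps^{-2}\log\frac1\eps)$ for $k=2$, and it is $O(\eps^{-2-(2-\alpha)(k-2)})$ for $k\ge3$. In all cases,
\begin{equation}\label{first}
\dimH S\le k+(1-\alpha)\max\{0,k-2\}.
\end{equation}

\emph{Statement a), finite codimension.}
Let $m:=d-k<\infty$, so that $\Gamma\in W^{1,2}_{\rm loc}(\R^k,\R^d)$. For $s\in S_0$ and $0<r\le1$, define
\[\theta(s,r):=\Bigl(r^{2-k}\int_{B(s,r)}|D\Gamma|^2\Bigr)^{1/2},\qquad b(s):=\liminf_{r\to0}\frac{\log\theta(s,r)}{\log r}.\]
Since $|D\Gamma|\ge1$, we have $\theta(s,r)\ge r/C$. By \eqref{line}, \eqref{hoelder} and Fubini's theorem, $\theta(s,r)\le Cr^{b_0}$. Thus $b(s)\in[b_0,1]$. Fix $\eta\in(0,\frac14)$. Then $S_0$ is covered by finitely many sets of the form
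\[X:=\{s\in S_0:|b(s)-b|<\eta\},\qquad b\in[b_0,1].\]

Each $s\in X$ is the center of arbitrarily small balls with $\theta(s,r)\ge r^{b+\eta}$, that is, with
\[r^{k-2+2b+2\eta}\le\int_{B(s,r)}|D\Gamma|^2.\]
By the $5r$-covering theorem \cite[Theorem 2.1]{Mattila}, there are disjoint balls of this kind, with radii below any given bound, whose fivefold enlargements cover $X$. As $|D\Gamma|^2$ is locally integrable, we obtain
\begin{equation}\label{base}
\dimH X\le k-2+2b+2\eta.
\end{equation}

On the other hand, $X$ is the union of the sets
\[X_j:=\{s\in X:\theta(s,r)\le jr^{b-\eta}\ \text{for all}\ r\in(0,1]\},\qquad j\in\N.\]
By the Poincar\'e inequality, the means of $\Gamma$ over $B(s,r)$ and over any ball of radius $r/2$ inside $B(s,r)$ differ by at most $C\theta(s,r)$. Summing over the radii $2^{-i}r$ and using continuity, we see that for $s\in X_j$, the mean over $B(s,r)$ differs from $\Gamma(s)$ by at most $Cjr^{b-\eta}$. If $s,s'\in X_j$ and $r:=|s-s'|\le\frac12$, then $B(s',r)\subset B(s,2r)$, and hence
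\[|\Gamma(s)-\Gamma(s')|\le Cj|s-s'|^{b-\eta}.\]
Consequently, the graph of $\gamma$ over a set $Y\subset X_j$ of diameter at most $r\le\frac12$ lies in the product of $Y$ and an $m$-dimensional ball of radius $Cjr^{b-\eta}$. It can be covered by $C_jr^{-m(1-b+\eta)}$ sets of diameter at most $2r$. Together with \eqref{base}, this gives
\begin{align*}
\dimH\Gamma(X)=\sup_j\dimH\Gamma(X_j)&\le k-2+2b+2\eta+m(1-b+\eta)\\
&=k+(m-2)(1-b)+(m+2)\eta.
\end{align*}
Since $0\le1-b\le\frac{1-\alpha}{2-\alpha}$ and $\eta$ is arbitrarily small, we arrive at
\[\dimH S\le k+(1-\alpha)\max\{0,\tfrac{m-2}{2-\alpha}\}.\]
This estimate and \eqref{first} prove statement a).
\end{proof}

\section{Example}\label{section:example}

The purpose of this section is to prove the following lower bound.

\begin{theorem}\label{lower}
Let $k\ge3$, $d-k\ge3$ and $\alpha\in[0,1)$. There exists $F\in\mc F_{-1}(V,E)$ that is continuous, c-uhc and $\alpha$-H\"older on bounded sets, such that
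\[\dimH F^{-1}(y)\ge k+(1-\alpha)\min\Bigl\{\frac{k-2}{1+\alpha},\ \frac{d-k-2}{2}\Bigr\}\quad\forall y\in V.\]
\end{theorem}

We construct a mapping $\gamma$ that oscillates strongly on a Cantor set, and a mapping $K$ whose support function grows along every line fast enough to compensate for this oscillation as in \eqref{key}. The Cantor set is large, but each line meets only a few of its pieces, so that $K$ remains bounded. Throughout, we set
\[\beta:=k-1+\alpha,\qquad m:=\min\{d-k,\ 2k-2\},\]
and we identify $\R^m$ with a subspace of $Z$. We also fix a smooth function $\chi:\R^k\to[0,1]$ with support in the open unit ball such that $\chi=1$ on $B(0,\frac12)$ and $|\nabla\chi|\le3$.

\subsection{A building block}

\begin{lemma}\label{points}
For every sufficiently large integer $q\ge8$, there exists a finite set $P_q\subset B(0,\frac14)\subset\R^k$ such that
\begin{itemize}
\item[a)] distinct points of $P_q$ have distance at least $5/q$,
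\item[b)] $\#P_q\ge q^\beta/\log q$, and
\item[c)] every line meets at most $T_q:=q^\alpha\log^2q$ of the balls $B(c,2/q)$, $c\in P_q$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $q$, the grid $G:=\frac5q\Z^k\cap B(0,\frac14)$ has at least $q^k/C$ points. We include each of them in $P_q$ independently with probability $q^{\alpha-1}$. Then a) holds. The mean of $\#P_q$ is at least $q^\beta/C$, and its variance is at most its mean. By Chebyshev's inequality, b) holds with probability tending to one.

Choose a set $Y\subset B(0,\frac12)$ of at most $Cq^k$ points such that every point of $B(0,\frac12)$ is within $1/q$ of $Y$. All balls $B(c,2/q)$ lie in $B(0,\frac12)$. Given a line that meets $B(0,\frac12)$, we approximate the endpoints of its chord by $y,y'\in Y$. If the line meets $B(c,2/q)$, then $c$ is within $3/q$ of the segment from $y$ to $y'$. At most $Cq$ points of $G$ are this close to a given segment, and the number $\nu$ of those that belong to $P_q$ satisfies
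\[\mathbb E\,e^\nu\le(1+(e-1)q^{\alpha-1})^{Cq}\le\exp(2Cq^\alpha).\]
By Markov's inequality and a union bound over $y$ and $y'$, the probability that c) fails is at most $C^2q^{2k}\exp(2Cq^\alpha-q^\alpha\log^2q)$, which tends to zero.
\end{proof}

\begin{lemma}\label{block}
For $q$ as in Lemma \ref{points}, there exist $\Psi_q:\R^k\times\R^k\to\R$ and $R_q\ge1$ with the following properties.
\begin{itemize}
\item[a)] For each $p$, the function $\Psi_q(\cdot,p)$ is smooth, $R_q|p|$-Lipschitz and supported in the open unit ball, and it takes values in $[0,|p|]$.
\item[b)] For each $s$, the function $p\mapsto\Psi_q(s,p)+R_q|p|$ is positively homogeneous and convex.
\item[c)] If $|p|=1$, then
\[(p,\nabla_s\Psi_q(s,p))\ge-3\cdot\one_{B(0,1)}(s)+\frac q{4T_q}\sum_{c\in P_q}\one_{B(c,1/q)}(s).\]
\end{itemize}
\end{lemma}

\begin{proof}
The function $w(s):=\sum_{c\in P_q}\chi(q(s-c)/2)$ is supported in the disjoint balls $B(c,2/q)\subset B(0,\frac12)$, and it equals one on the balls $B(c,1/q)$. By Lemma \ref{points}c), its integral over any line is at most $4T_q/q$. For $|p|=1$, the function
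\[I(s,p):=\frac q{4T_q}\int_0^\infty w(s-tp)\,dt\]
therefore satisfies
\[0\le I(s,p)\le1,\qquad(p,\nabla_sI(s,p))=\frac q{4T_q}w(s).\]
Define $\Psi_q(s,p):=|p|\,\chi(s)\,I(s,p/|p|)$ for $p\ne0$, and $\Psi_q(s,0):=0$. Since $\chi w=w$, the product rule gives c).

The function $\Psi_q$ is smooth for $p\ne0$ and vanishes for $|s|\ge1$. Hence there is a bound $R_q\ge1$ for the norms of $\nabla_s\Psi_q$ and of the Hessian $D_p^2\Psi_q$ on $\{|p|=1\}$, and a) follows. Positive homogeneity implies $D_p^2\Psi_q(s,p)\,p=0$, while the Hessian of $|\cdot|$ at a unit vector $p$ is the orthogonal projection onto $p^\perp$. Thus the Hessian of $\Psi_q(s,\cdot)+R_q|\cdot|$ is positive semidefinite away from the origin. This function is convex on all lines that miss the origin, and by continuity on all lines.
\end{proof}

No estimate for $R_q$ will be needed, because the block is used with amplitudes that decay geometrically.

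\subsection{Construction of the mapping}

Choose admissible integers $q_1\le q_2\le\ldots$ that tend to infinity so slowly that
\begin{equation}\label{slow}
q_n\le q_1+n,\qquad R_{q_n}\le R_{q_1}+n.
\end{equation}
This is achieved by repeating each value sufficiently often. Set $r_0:=\delta_0:=1$ and
\[r_n:=\frac{r_{n-1}}{q_n},\quad\delta_n:=\frac{\delta_{n-1}}{16T_{q_n}}\quad(n\ge1),\qquad\rho_n:=\sqrt{r_n\delta_n}\quad(n\ge0).\]
Since $T_q\ge q^\alpha$, we have
\begin{equation}\label{decay}
\delta_n\le16^{-n}r_n^\alpha,\qquad\rho_n\le4^{-n}r_n^\alpha.
\end{equation}
Define sets of centers by $\mc C_0:=3\Z^k$ and $\mc C_n:=\mc C_{n-1}+r_{n-1}P_{q_n}$. We call $B(c,r_n)$, $c\in\mc C_n$, the balls of generation $n$, and we denote their union by $U_n$. By induction, distinct balls of generation $n$ have distance at least $r_n$. Each of them contains $\#P_{q_{n+1}}$ balls of generation $n+1$, and these lie in the concentric ball of radius $r_n/2$.

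For the moment, let $v_{n,c}$, $n\ge0$, $c\in\mc C_n$, be arbitrary vectors in the unit ball of $\R^m$. We put
\[h_n(s,p):=\delta_n\sum_{c\in\mc C_n}\Psi_{q_{n+1}}\Bigl(\frac{s-c}{r_n},p\Bigr),\qquad
\gamma_n(s):=\frac{\rho_n}3\sum_{c\in\mc C_n}\chi\Bigl(\frac{s-c}{r_n}\Bigr)v_{n,c}.\]
In each sum, the terms have disjoint supports with respect to $s$. By \eqref{decay}, the series
\[h:=\sum_{n\ge0}h_n,\qquad\gamma:=\sum_{n\ge0}\gamma_n\]
converge uniformly for $s\in\R^k$ and $|p|\le1$, so that $h$ and $\gamma$ are continuous. For $|p|=1$ and $s\ne s'$, we have
\begin{align*}
|h_n(s,p)-h_n(s',p)|&\le R_{q_{n+1}}\delta_n\min\{1,|s-s'|/r_n\}\le16^{-n}R_{q_{n+1}}|s-s'|^\alpha,\\
|\gamma_n(s)-\gamma_n(s')|&\le\rho_n\min\{1,|s-s'|/r_n\}\le4^{-n}|s-s'|^\alpha.
\end{align*}
These bounds are summable by \eqref{slow}. Hence $\gamma$ and $h(\cdot,p)$ are $\alpha$-H\"older, uniformly for $|p|=1$.

\begin{lemma}\label{compensation}
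For all $s,s'\in\R^k$, we have
\[|\gamma(s')-\gamma(s)|^2\le4|s'-s|^2+h(s',s'-s)-h(s,s'-s).\]
\end{lemma}

\begin{proof}
Write $s'=s+Tp$ with $T\ge0$ and $|p|=1$. Set $a_n:=\delta_n/r_n$, and let $h^N$ and $\gamma^N$ denote the partial sums over $0\le n\le N$. Since $a_{n+1}=a_nq_{n+1}/(16T_{q_{n+1}})$, Lemma \ref{block}c) gives
\[(p,\nabla_sh_n(\cdot,p))\ge-3a_n\one_{U_n}+4a_{n+1}\one_{U_{n+1}}.\]
Summing over $n$ and using $a_0=1$, we obtain
\[4+(p,\nabla_sh^N(\cdot,p))\ge\sum_{n=0}^Na_n\one_{U_n}.\]
On the other hand, $|\partial_p\gamma_n|^2\le\rho_n^2/r_n^2=a_n$. As $\chi$ is constant on $B(0,\frac12)$, the derivative $\partial_p\gamma_n$ vanishes outside $U_n\setminus U_{n+1}$. These sets are pairwise disjoint, so
\[|\partial_p\gamma^N|^2\le\sum_{n=0}^Na_n\one_{U_n}\le4+(p,\nabla_sh^N(\cdot,p)).\]
By the Cauchy--Schwarz inequality,
\begin{align*}
|\gamma^N(s')-\gamma^N(s)|^2&\le T\int_0^T|\partial_p\gamma^N(s+tp)|^2dt\\
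&\le4T^2+T\bigl(h^N(s',p)-h^N(s,p)\bigr).
\end{align*}
The claim follows from the homogeneity of $h^N$ in $p$ as $N\to\infty$.
\end{proof}

By \eqref{slow} and \eqref{decay}, the number
\[R:=15\sqrt k+\sum_{n\ge0}\delta_nR_{q_{n+1}}\]
is finite. For given $s$, at most one center contributes to each $h_n(s,\cdot)$. By Lemma \ref{block}b), the function $p\mapsto R|p|+h(s,p)$ is therefore positively homogeneous and convex. It is the support function of a set $K(s)\in\mc{CC}(E)$, and $0\le h(s,p)\le2|p|$ implies
\begin{equation}\label{balls}
B(0,R)\subset K(s)\subset B(0,R+2)\quad\text{in }E.
\end{equation}
We define $F:V\to\mc{CC}(V)$ by
\begin{equation}\label{def:F}
-F([s,z]):=\bigl(5s+K(s)\bigr)\times\{2(z-\gamma(s))\}.
\end{equation}

\begin{lemma}\label{properties}
For any choice of the vectors $v_{n,c}$, the mapping $F$ belongs to $\mc F_{-1}(V,E)$ and is continuous, c-uhc and $\alpha$-H\"older on bounded sets. Every preimage $F^{-1}(y)$ contains a translate of the graph of $\gamma$ over some ball of generation zero.
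\end{lemma}

\begin{proof}
\emph{Regularity.} The images are parallel to $E$. Boundedness on bounded sets, continuity and the H\"older property follow from \eqref{balls} and the corresponding properties of $h$ and $\gamma$. For $v\in V$, the function $\sigma(v,F([s,z]))$ is the sum of a continuous function of $s\in\R^k$ and a bounded linear functional of $z$. It is thus weakly sequentially continuous, and $F$ is c-uhc.

\emph{One-sided estimate.} Let $x=[s,z]$ and $x'=[s',z']$, and abbreviate $p:=s'-s$, $\zeta:=z'-z$ and $\xi:=\gamma(s')-\gamma(s)$. By Lemma \ref{compensation}, the left-hand side of \eqref{rosl} equals
\begin{align*}
&5|p|^2+h(s',p)-h(s,p)+2|\zeta|^2-2(\zeta,\xi)\\
&\qquad\ge|p|^2+|\xi|^2+2|\zeta|^2-2(\zeta,\xi)=|x'-x|^2+|\zeta-\xi|^2.
\end{align*}
Hence $F$ is $(-1)$-ROSL.

\emph{Preimages.} Let $y=[y_1,y_2]$. By \eqref{balls}, we have $y\in F([s,\gamma(s)-y_2/2])$ for all $s\in B(-y_1/5,R/5)$. The radius of this ball is at least $3\sqrt k$, and its center is within $\frac32\sqrt k$ of a point of $3\Z^k$. It therefore contains a ball of generation zero.
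\end{proof}

\subsection{The dimension of the preimages}

It remains to choose the vectors $v_{n,c}$. Following Kaufman \cite{Kaufman}, we do this at random. We use the energy criterion \cite[Theorem 8.7]{Mattila}: if a compact subset of a Euclidean space carries a probability measure $\mu$ with $\iint|x-x'|^{-t}d\mu\,d\mu<\infty$, then its Hausdorff dimension is at least $t$.

\begin{proof}[Proof of Theorem \ref{lower}]
Let the $v_{n,c}$ be independent and uniformly distributed in the unit ball of $\R^m$, and put $\Gamma(s):=[s,\gamma(s)]\in\R^{k+m}$. Fix $c_0\in\mc C_0$, and consider the Cantor set
\[X:=B(c_0,1)\cap\bigcap_{n\ge0}U_n.\]
The ball $B(c_0,1)$ contains $N_n:=\prod_{j=1}^n\#P_{q_j}$ balls of generation $n$. Let $\mu$ be the probability measure on $X$ that gives each of them the mass $1/N_n$.

We have $\log(1/r_n)=\sum_{j=1}^n\log q_j\ge n\log8$. As $q_j\to\infty$, the sum $\sum_{j=1}^n(1+\log\log q_j)$ is $o(\log(1/r_n))$, and by \eqref{slow}, so is $\log q_n$. Lemma \ref{points}b) and the definition of $\delta_n$ thus give
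\begin{equation}\label{asymptotics}
N_{n-1}^{-1}\le r_n^{\beta+o(1)},\qquad\rho_n=r_n^{(1+\alpha)/2+o(1)}\qquad\text{as }n\to\infty.
\end{equation}
Let $\tau$ and $t$ satisfy
\begin{equation}\label{exponents}
0<\tau<\min\Bigl\{m,\frac{2\beta}{1+\alpha}\Bigr\},\qquad\tau<t<\beta+\frac{1-\alpha}2\tau.
\end{equation}
The first condition ensures that the range of $t$ is nonempty.

Given distinct $s,s'\in X$, let $n\ge1$ be the first generation in which they lie in different balls, and let $B(c,r_n)$ be the ball containing $s$. Then $|s-s'|\ge r_n$. Since $s\in B(c,r_n/2)$ and $s'\notin B(c,r_n)$, we have
\[\gamma(s)-\gamma(s')=\frac{\rho_n}3(v_{n,c}+\xi)\]
with a random vector $\xi$ that is independent of $v_{n,c}$. Because $\tau<m$, the integrals $\int_{|v|\le1}|v+\xi|^{-\tau}dv$ are bounded uniformly in $\xi\in\R^m$. Consequently,
\[\mathbb E\,|\Gamma(s)-\Gamma(s')|^{-t}\le r_n^{\tau-t}\,\mathbb E\,|\gamma(s)-\gamma(s')|^{-\tau}\le Cr_n^{\tau-t}\rho_n^{-\tau}.\]
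The pairs belonging to a given $n$ have $\mu\otimes\mu$-measure at most $1/N_{n-1}$, and the diagonal has measure zero. By Tonelli's theorem, \eqref{asymptotics} and \eqref{exponents},
\[\mathbb E\iint\frac{d\mu(s)\,d\mu(s')}{|\Gamma(s)-\Gamma(s')|^t}\le C\sum_{n\ge1}r_n^{\beta+\frac{1-\alpha}2\tau-t+o(1)}<\infty,\]
where we have used $r_n\le8^{-n}$. The energy criterion, applied to the image of $\mu$ under $\Gamma$, shows that $\dimH\Gamma(X)\ge t$ almost surely. Letting $\tau$ and $t$ approach their upper bounds along sequences, we find that almost surely
\begin{align*}
\dimH\Gamma(X)&\ge\min\Bigl\{\beta+\frac{1-\alpha}2m,\ \frac{2\beta}{1+\alpha}\Bigr\}\\
&=k+(1-\alpha)\min\Bigl\{\frac{m-2}2,\ \frac{k-2}{1+\alpha}\Bigr\}.
\end{align*}
Since $\frac{m-2}2=\min\{\frac{d-k-2}2,k-2\}$, this is the bound stated in the theorem. The set $\mc C_0$ is countable, so there is a choice of the vectors $v_{n,c}$ for which the bound holds for all $c_0\in\mc C_0$. By Lemma \ref{properties}, the corresponding mapping \eqref{def:F} has all required properties.
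\end{proof}

\begin{remark}
(i) Let $k\ge3$, $d\ge3k-2$ and $\alpha=0$. The Hausdorff dimension does not exceed the lower box dimension, so \eqref{covering} and Theorem \ref{lower} show that the example satisfies
\[N(F^{-1}(y),\eps)=\eps^{-(2k-2)+o(1)}\quad\text{as }\eps\to0\]
for every $y\in V$. Any approximation of the solution set by finitely many points with accuracy $\eps$ needs this many points, although each image of $F$ can be approximated with $O(\eps^{-k})$ points.

(ii) Two questions are not settled here. For $k\ge3$, $d-k\ge3$ and $0<\alpha<1$, Theorems \ref{upper} and \ref{lower} determine the maximal excess $\dimH F^{-1}(y)-k$ in the $\alpha$-H\"older class only up to a factor of two. Moreover, the upper bounds use that $E$ is the same for all $x$. If the images are merely assumed to be $k$-dimensional, then $\Delta(k,d)$ remains a lower bound for the maximal dimension, and we do not know whether it is sharp.
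\end{remark}

\begin{thebibliography}{99}

\bibitem{ACP}
G.~Alberti, M.~Cs\"ornyei, and D.~Preiss.
\newblock Differentiability of Lipschitz functions, structure of null sets, and other problems.
\newblock In {\em Proceedings of the International Congress of Mathematicians}, volume III, pages 1379--1394, 2010.

\bibitem{BMT}
Z.M. Balogh, R.~Monti, and J.T. Tyson.
\newblock Frequency of Sobolev and quasiconformal dimension distortion.
\newblock {\em J.~Math.~Pures Appl.}, 99:125--149, 2013.

\bibitem{BR:10}
W.-J. Beyn and J.~Rieger.
\newblock The implicit Euler scheme for one-sided Lipschitz differential inclusions.
\newblock {\em Discrete Contin.~Dyn.~Syst.~Ser.~B}, 14:409--428, 2010.

\bibitem{BR:15}
W.-J. Beyn and J.~Rieger.
\newblock An iterative method for solving relaxed one-sided Lipschitz algebraic inclusions.
\newblock {\em J.~Optim.~Theory Appl.}, 164(1):154--172, 2015.

\bibitem{Donchev:96}
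T.~Donchev.
\newblock Qualitative properties of a class of differential inclusions.
\newblock {\em Glas.~Mat.~Ser.~III}, 31(51)(2):269--276, 1996.

\bibitem{Donchev:02}
T.~Donchev.
\newblock Properties of one sided Lipschitz multivalued maps.
\newblock {\em Nonlinear Anal.}, 49:13--20, 2002.

\bibitem{Donchev:04}
T.~Donchev.
\newblock Surjectivity and fixed points of relaxed dissipative multifunctions. Differential inclusions approach.
\newblock {\em J.~Math.~Anal.~Appl.}, 299:525--533, 2004.

\bibitem{EMR}
A.C. Eberhard, B.S. Mordukhovich, and J.~Rieger.
\newblock Explicit formula for preimages of relaxed one-sided Lipschitz mappings with negative Lipschitz constants.
\newblock arXiv:1902.01498, 2019.

\bibitem{HH}
S.~Hencl and P.~Honz\'ik.
\newblock Dimension distortion of images of sets under Sobolev mappings.
\newblock {\em Ann.~Acad.~Sci.~Fenn.~Math.}, 40:427--442, 2015.

\bibitem{Kaufman}
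R.~Kaufman.
\newblock Sobolev spaces, dimension, and random series.
\newblock {\em Proc.~Amer.~Math.~Soc.}, 128:427--431, 2000.

\bibitem{MSZ}
J.~Mal\'y, D.~Swanson, and W.P. Ziemer.
\newblock The co-area formula for Sobolev mappings.
\newblock {\em Trans.~Amer.~Math.~Soc.}, 355:477--492, 2003. arXiv:math/0112008.

\bibitem{Mattila}
P.~Mattila.
\newblock {\em Geometry of Sets and Measures in Euclidean Spaces}.
\newblock Cambridge University Press, 1995.

\bibitem{RW}
J.~Rieger and T.~Weth.
\newblock On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces.
\newblock arXiv:1501.00380, 2015. Statement numbers refer to this version. Published as: Localized solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, {\em SIAM J.~Optim.}, 26(1):227--246, 2016.

\bibitem{Zeidler}
E.~Zeidler.
\newblock {\em Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators}.
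\newblock Springer, New York, 1990.

\end{thebibliography}

\end{document}
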